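# Sharp Thresholds for Fixing Random Knockout Tournaments With Seeds

Claude

*Autonomous unpublished manuscript*

## Abstract

Suppose that the pairwise outcomes among $n$ players are drawn independently, each outcome having probability at least $p$. Manurangsi and Suksompong showed that if $p\ge 160\ln n/n$, then with high probability every player can be made to win a knockout tournament with $n/2$ seeds. We prove that this conclusion holds for all such distributions if and only if $np-2\ln n\to\infty$. More generally, for any number of seeds, we give a necessary and sufficient condition in the range $np\ge(1+\varepsilon)\log_2 n$. It shows that the optimal constant grows with the number of seeds, from $1/\ln 2$ to $2$. Given the outcome probabilities, the winning brackets can be found in randomized polynomial time. In addition, we show that prescribing the positions of all $n/2$ seeds in advance raises the threshold to $\Theta(\sqrt{\log n/n})$.

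## 1 Introduction

The winner of a knockout tournament is decided partly by the players and partly by the draw. An organizer who can predict every match may therefore try to choose a bracket under which a favored player wins. This is the *tournament fixing problem*. It is NP-complete [Aziz et al., 2018], but a small amount of randomness in the outcomes usually makes fixing possible.

To quantify this, let every pairwise outcome have probability at least $p$. Vassilevska Williams [2010] studied the case where the players are linearly ordered and each upset has probability exactly $p$. In that case, Kim et al. [2017] showed that $p=\Omega(\log n/n)$ allows every player to win with high probability. Manurangsi and Suksompong [2021] removed the linear order and obtained the bound $80\ln n/n$.

These results allow an arbitrary bracket, whereas actual competitions use *seeds* to keep designated players apart in the early rounds. Manurangsi and Suksompong [2022] incorporated seeds into the problem and proved that $p\ge160\ln n/n$ is enough even with $n/2$ seeds. To our knowledge, this is the best previous bound. It has the right order of magnitude, but it does not reveal whether seeds have any effect on the threshold. The same authors also asked about stricter formats, such as that of the World Snooker Championship, in which every seed has a prescribed position. How much randomness does fixing a seeded tournament require, and how does the answer depend on the seeding rules?

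### 1.1 Our Results

Throughout, the number of players $n$ and the number of seeds $s$ are powers of two. Unless stated otherwise, thresholds refer to the worst choice of outcome probabilities in $[p,1-p]$.

In Section 3, we give an exact criterion for all players to be winners with high probability. It applies to every $s$, provided that $np\ge(1+\varepsilon)\log_2n$ for a fixed $\varepsilon>0$. For $s=n/2$, it replaces the bound $160\ln n/n$ by $(2\ln n+\omega(1))/n$, which is optimal in both terms. For $s=n^{\beta+o(1)}$, it yields an explicit optimal constant $\gamma(\beta)$, which increases with $\beta$ until $\beta=1-\ln2$ and equals $2$ from then on. Seeds thus make fixing harder in random tournaments, but only the first $n^{1-\ln 2}\approx n^{0.307}$ of them affect the leading constant. Our algorithm for finding the brackets runs in polynomial time. It is randomized and takes the outcome probabilities as part of its input.

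In Section 4, we consider prescribed positions when $s=n/2$. If $p\ge4\ln n/n$, every player can still win with high probability when an adversary who knows all outcomes chooses valid positions for the top $n/2^{15}$ seeds. If all seeds are placed before the outcomes are drawn, as in the snooker format, the threshold is $\Theta(\sqrt{\log n/n})$. Table 1 summarizes the results.

| Seeding rule | Condition on $np$ |
|---|---|
| $s=n/2$, previous bound | $160\ln n$ is sufficient |
| $\sqrt n\le s\le n/2$ | $2\ln n+\omega(1)$ is necessary and sufficient (Corollary 3.2) |
| $s=n^{\beta+o(1)}$ | sharp threshold at $\gamma(\beta)\ln n$ (Corollary 3.3) |
| $s=n/2$, top $n/2^{15}$ seeds placed adversarially | $4\ln n$ is sufficient (Theorem 4.1) |
| $s=n/2$, all seeds placed in advance | threshold $\Theta(\sqrt{n\log n})$ (Theorem 4.2) |

*Table 1: Conditions under which all players can win with high probability.*

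## 2 Preliminaries

Let $n=2^r$, and let $\log$ denote the base-2 logarithm. We assume throughout that $n$ is sufficiently large. The set of players is $V=\{1,\dots,n\}$, and players $1,\dots,s$ are the seeds, in this order, where $2\le s\le n/2$. A *tournament graph* $T$ specifies who beats whom.

A *bracket* assigns the players to positions $0,\dots,n-1$. A *level-$i$ block* is a set of positions $\{a2^i,\dots,(a+1)2^i-1\}$. The two halves of a block are *siblings*, and their winners play each other. The level-$i$ block *opposite* a position is the sibling of the level-$i$ block containing that position. A bracket is *valid* if, for each $k\le\log s$, seeds $1,\dots,2^k$ lie in distinct level-$(r-k)$ blocks. A *knockout winner* is a player who wins under some valid bracket.

We also use partially filled brackets. In these, a player who faces an empty block receives a *bye*, so every nonempty block has a winner.

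In the *generalized random model* [Kim et al., 2017] with parameter $p\le1/2$, player $i$ beats player $j$ with probability $p_{ij}=1-p_{ji}\in[p,1-p]$, independently across pairs. An event holds *with high probability* if its probability tends to $1$ as $n\to\infty$. We say that $p$ *suffices* if, for every choice of the $p_{ij}$, all players are knockout winners with high probability. A model with parameter $p$ is also a model with any smaller parameter.

Besides the usual Chernoff bounds, we use three elementary facts.

- **(F1)** If $\xi$ is a sum of independent indicators and $0<\theta<1$, then $\Pr[\xi<t]\le\theta^{-t}e^{-(1-\theta)\mathbb E\xi}$.
- **(F2)** Let $np=\Theta(r)$, $n'=(1-o(1/r))n$ and $p'=(1-o(1/r))p$. Then $\Pr[\mathrm{Bin}(n',p')=k]=(1+o(1))e^{-np}(np)^k/k!$, uniformly for $k\le r$.
- **(F3)** At most $2t+1$ members of a set $S$ have fewer than $t$ expected wins against $S$, and likewise for losses. This holds because any $k$ players have $\binom k2$ wins among themselves.

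## 3 Threshold Results

In a valid bracket, each of the top $2^k$ seeds plays its first $r-k$ matches against players outside the top $2^k$. This suggests the quantity
$$\mu=\sum_{k=0}^{\log s}2^k\Pr[X<r-k],\qquad\text{where } X\sim\mathrm{Poisson}(np).$$
Our main result shows that $\mu$ determines the threshold.

**Theorem 3.1.** *Fix $\varepsilon>0$. Let $s=s(n)$ be any number of seeds, and let $np\ge(1+\varepsilon)\log n$. Then $p$ suffices if and only if $\mu\to0$. More precisely:*

1. *If $\mu\to0$, then a randomized polynomial-time algorithm, given $T$ and the $p_{ij}$, finds valid winning brackets for all players with high probability.*
2. *If $p_{ij}=p$ for all $i<j$, then the probability that all players are knockout winners is at most $e^{-\mu/3}+o(1)$.*

The next two corollaries need no prior assumption on $p$.

**Corollary 3.2.** *Let $s\ge\sqrt n$, for instance $s=n/2$. Then $p$ suffices if and only if $np-2\ln n\to\infty$.*

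For $0\le\beta\le1-\ln2$, let $\gamma(\beta)$ be the unique $\gamma\in[1/\ln2,\,2]$ such that
$$\gamma-a+a\ln(a/\gamma)=\beta,\qquad\text{where }a=(1-\beta)/\ln2 .$$
For $1-\ln2\le\beta\le1$, let $\gamma(\beta)=2$. For example, $\gamma(0)\approx1.44$, $\gamma(0.1)\approx1.88$ and $\gamma(0.2)\approx1.97$.

**Corollary 3.3.** *Let $s=n^{\beta+o(1)}$ and $p=\gamma\ln n/n$ for constants $\beta\in[0,1]$ and $\gamma>0$. If $\gamma>\gamma(\beta)$, then $p$ suffices. If $\gamma<\gamma(\beta)$, then for some choice of the $p_{ij}$, with high probability some player is not a knockout winner.*

The example in Theorem 3.1 gives the top seeds to the weakest players. With $n/2$ seeds, the threshold is the same when the seeding reflects strength, and we obtain the limiting probability.

**Corollary 3.4.** *Let $s=n/2$, let $np=2\ln n+\tau$ for a constant $\tau$, and let $p_{ij}=1-p$ for all $i<j$. The probability that all players are knockout winners tends to $\exp(-e^{-\tau/2}/2)$.*

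We first outline the proof. Manurangsi and Suksompong [2022] arrange for every seed, except possibly the desired winner $x$, to lose in the first round. Near the threshold, $x$ may beat too few unseeded players for this to work. We must be able to use almost any player whom $x$ beats.

We therefore choose the $r$ opponents of $x$ first, and show that the rest of the bracket can then be completed. The highest seeds are difficult to handle, since they have few admissible positions and may be beaten by few players. We put them into blocks whose winners are known only to lose to a constant fraction of the field. These blocks cover almost the entire bracket, so a tree of $o(n)$ further players is enough to eliminate their winners. The remaining players are inserted by matchings.

Treating atypical vertices separately and finishing with a perfect matching are standard techniques for embedding spanning trees; see, e.g., Krivelevich [2010].

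### 3.1 Preliminaries

In Sections 3.1 and 3.2, we assume that $\varepsilon\le1/100$ and $(1+\varepsilon)r\le np\le3r$.

#### Tiers and Reserved Sets

Define the *tiers* $V_r=\{1\}$ and $V_v=\{n/2^{v+1}+1,\dots,n/2^v\}$ for $0\le v<r$, and write $V_{\le v}=V_0\cup\dots\cup V_v$. The *height* of a position is the largest $v\le r$ such that $2^v$ divides it. There are exactly $|V_v|$ positions of height $v$. A placement is *aligned* if each placed member of $V_v$ is at a position of height $v$. In an aligned bracket, players $1,\dots,2^k$ occupy the multiples of $2^{r-k}$, so the bracket is valid for every $s$.

Set
$$K=\lceil\log(16/\varepsilon)\rceil,\quad H=K+3,\quad m=n/2^K,\quad d=\lfloor m/(100H)\rfloor,\quad L=\lceil\sqrt r\,\rceil .$$
Players of tier greater than $H$ and positions of height greater than $H$ are *high*. All others are *low*.

A player in $V_{\le1}$ is *beatable* if it has at least $n/100$ expected losses against $V_{\le1}$. By (F3), all but at most $n/50+1$ members of $V_{\le1}$ are beatable. Before $T$ is drawn, fix the following pairwise disjoint *reserved sets*:

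- a set $A$ of $2m$ beatable players from $V_0$;
- for $0\le v\le H$, a set $D_v$ of $d$ beatable players, taken from $V_1$ if $v=0$ and from $V_0$ otherwise;
- for $0\le v\le H$ and $0\le i\le K+1$, a set $R_{v,i}\subseteq V_v$ of size $\lfloor d/(2H)\rfloor$.

Their total size is at most $3m\le n/500$. Let $P$ be the set of unreserved players in $V_{\le K-1}$, and let $F$ be the set of beatable players in $P$. Then
$$|P|\ge n-4m\ge(1-\varepsilon/4)n\qquad\text{and}\qquad|F|\ge0.72n+1 .$$
Fix a constant $0<\eta\le1/1000$ such that each reserved set has size at least $4\eta n$.

#### A Sparse Random Subgraph

Form $G\subseteq T$ by keeping each edge $i\to j$ of $T$ independently with probability $p/p_{ij}$. Each directed edge appears in $G$ with probability exactly $p$, and distinct pairs of players are independent. The word "beats" always refers to $T$. Neighbors and distances refer to $G$, and distances ignore directions. We write $N^+(S)$ for the union of the out-neighborhoods of the members of $S$.

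A player is *good* if it has

- at least $(1+\varepsilon/2)r$ out-neighbors in $P$, and
- at least $2\eta r$ in-neighbors and $2\eta r$ out-neighbors in every reserved set.

Otherwise it is *bad*. A player is *far from* $b$ if fewer than $\eta r$ of its out-neighbors in $P$ beat $b$.

By Chernoff bounds, there is a constant $c>0$ for which the following holds with $\rho=n^{-c}$.

> **(∗)** Let $|W|\le r^3$, and count only edges between $W$ and $V\setminus W$. Each $u\in W$ violates the definition of a good player with probability at most $\rho$, independently over $u\in W$. The same holds for the event that $u$ has fewer than $\eta r$ out-neighbors in a given set of size at least $n/400$.

Fix an integer $C>\max\{3,2/c\}$. For each player $x$, let $Y_x$ contain, from each tier, the $2r$ lowest-numbered players whom $x$ beats, or all of them if there are fewer. This set has size at most $2r(r+1)$ and depends only on pairs containing $x$.

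**Lemma 3.5.** *With high probability, the following hold.*

- **(P1)** *Every player has at least $2\eta r$ in-neighbors in $F$.*
- **(P2)** *There are at most $n/r$ bad players, and at most $C$ of them lie within distance two of any player.*
- **(P3)** *For all $z\ne x$, player $z$ has at most $C$ neighbors in $Y_x\cup\{x\}$.*
- **(P4)** *For every beatable $b$ and every $w$, at most $C$ out-neighbors of $w$ are far from $b$.*
- **(P5)** *If $|S|\le n/r^4$, then $|N^+(S)|\ge\sum_{u\in S}|N^+(u)|-3|S|$.*
- **(P6)** *Let $U,Z$ be disjoint sets such that each member of $U$ has at least $\eta r$ out-neighbors in $Z$. Suppose that either (i) $|Z|\ge|U|+n/\sqrt r$, or (ii) $|Z|=|U|$ and each member of $Z$ has at least $\eta r$ in-neighbors in $U$. Then $G$ has a matching from $U$ to $Z$ that covers $U$. The same holds with all directions reversed.*

*Proof.* (P1) By (F1) with $\theta=1/100$, a given player fails with probability at most $100^{2\eta r}e^{-0.99\cdot0.72r}\le e^{-0.7r}=o(1/n)$.

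(P2) The first claim follows from Markov's inequality. If the second fails, then $G$ contains a tree on $k\le2C+1$ vertices of which $C$ are bad. By (∗), the expected number of such trees is $\sum_kO(n^kp^{k-1}\rho^C)=O(nr^{2C}\rho^C)=o(1)$.

(P3) Condition on the pairs containing $x$. Then $z$ has three neighbors in $Y_x$ with probability at most $(2p|Y_x|)^3=o(n^{-2})$.

(P4) A beatable player $b$ has at least $n/200$ expected losses against $P$. Hence, with probability $1-e^{-\Omega(n)}$, at least $n/400$ members of $P$ beat $b$. Fix $w$ and distinct players $u_1,\dots,u_C\notin\{b,w\}$, and let $W=\{b,w,u_1,\dots,u_C\}$. Reveal the pairs that contain $b$ or lie inside $W$, and then apply (∗). The probability that $b$ has this many losses and all $u_i$ are out-neighbors of $w$ that are far from $b$ is at most $(p\rho)^C$. Since $n^{C+2}(p\rho)^C=o(1)$, with high probability fewer than $C$ out-neighbors of $w$ other than $b$ are far from $b$, for all $b$ and $w$.

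(P5) Suppose that a set of size $k$ violates the claim. Then it sends at least $\ell+3k$ edges into some set of size $\ell$, where $1\le\ell\le3k$. For a given $k$, the probability of this is at most
$$\sum_{\ell=1}^{3k}\Big(\frac{en}k\Big)^k\Big(\frac{en}\ell\Big)^\ell\Big(\frac{ek\ell p}{\ell+3k}\Big)^{\ell+3k}\le3k\Big(\frac{en}k\Big)^k(e^2np)^{3k}(ekp)^{3k}=3k\Big(\frac{e^{10}(np)^6k^2}{n^2}\Big)^k .$$
For $k\le n/r^4$, the last base is $O(r^{-2})$, so the sum over $k$ is $o(1)$.

(P6) With high probability, there are edges in both directions between any two disjoint sets of size $\lceil n/\sqrt r\,\rceil$. Indeed, there are $e^{o(n)}$ ordered pairs of such sets, and each fails with probability at most $e^{-n}$. Also with high probability, every set of size $k\le2n/\sqrt r$ spans at most $\eta rk/2$ edges, because
$$\sum_{1\le k\le 2n/\sqrt r}\Big[\frac{en}k\Big(\frac{6ek}{\eta n}\Big)^{\eta r/2}\Big]^k=o(1).$$

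Assume both properties, and suppose that $S\subseteq U$ violates Hall's condition. Together with its out-neighbors in $Z$, the set $S$ has fewer than $2|S|$ vertices and spans at least $\eta r|S|$ edges. Hence $|S|>n/\sqrt r$, and therefore $Z_0=Z\setminus N^+(S)$ has size less than $n/\sqrt r$. In case (i), this contradicts $|Z_0|>|Z|-|U|$. In case (ii), the in-neighbors of $Z_0$ in $U$ lie in $U\setminus S$, which is smaller than $Z_0$. Then $Z_0\cup(U\setminus S)$ spans too many edges. The reversed statement is symmetric. ∎

The next lemma gives players private out-neighborhoods on demand. Its proof uses the known idea of reserving neighbors for vertices that are in danger of losing them; see Alon and Capalbo [2007] and Girão and Hurley [2024].

**Lemma 3.6.** *Assume (P5), and let at most $n/r^5$ distinct players be presented one at a time, possibly adaptively. When $w$ is presented, we can compute in polynomial time a set $N^*(w)\subseteq N^+(w)$ that omits at most nine out-neighbors of $w$, in such a way that these sets are pairwise disjoint.*

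*Proof.* We maintain a set $M$, initially empty, of players whose sets have been assigned. The invariant is that every player outside $M$ has at most six out-neighbors in $N^+(M)$. When some $w\notin M$ is presented, start with $J=\{w\}$. While a player outside $M\cup J$ has at least seven out-neighbors in $N^+(M\cup J)$, add it to $J$.

Suppose that, at some moment, $k_1$ members of $M\cup J$ have entered by presentation and $k_2$ by this rule. As long as $k_1+k_2\le n/r^4$, (P5) gives $7k_2\le3(k_1+k_2)$, and so $k_2\le k_1$. Thus $|M\cup J|$ never exceeds $2n/r^5$.

By (P5) and the invariant, every $S\subseteq J$ satisfies
$$|N^+(S)\setminus N^+(M)|\ge\sum_{u\in S}\big(|N^+(u)|-9\big).$$
Apply Hall's theorem with $\max\{0,|N^+(u)|-9\}$ copies of each $u\in J$. This gives disjoint sets $N^*(u)$ outside $N^+(M)$. Adding $J$ to $M$ restores the invariant. ∎

### 3.2 Main Algorithm

Let $g_x(S)$ be the number of good players in $Y_x\cap S$. The following proposition reduces fixing to conditions on these counts.

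**Proposition 3.7.** *Assume (P1)–(P6), and let $x$ be a player such that:*

- **(a)** $g_x(V_0)\ge1$ *if* $x\notin V_0$, *and* $g_x(V\setminus V_0)\ge1$ *if* $x\in V_0$;
- **(b)** $g_x(V_0\cup V_2)\ge2$;
- **(c)** $g_x(V_{\le j-2})\ge j$ *for all* $3\le j\le r$.

*Then an aligned bracket won by $x$ can be computed in polynomial time from $T$, $G$ and the $p_{ij}$. If (a)–(c) hold with only low players counted, then any aligned placement of the high players can be extended to such a bracket.*

*Proof.* We proceed in five steps. All placements are aligned, and all choices are made greedily or by bipartite matching.

**Step 1: The opponents of $x$.** We choose distinct good players $y_1,\dots,y_r\in Y_x$. For the second assertion, we choose them all to be low.

Choose $y_1$ using (a). One of $x,y_1$ has tier $0$, and the other has some tier $t\ge1$. Put the latter at position $q=n-2^t$ and the former at $q+1$. If $x$ is high and its position is prescribed, let $q$ be that position instead.

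Let $B_j$ be the level-$(j-1)$ block opposite $x$. For $2\le j\le H$, the first position of $B_j$ has height $j-1$ if $j\le t$, and height $j$ if $j>t$. In particular, the heights in $B_2$ are $0,2$ if $t=1$, and $0,1$ otherwise. We can therefore choose $y_2$ and place it in $B_2$, using (b) or the case $j=3$ of (c).

For $j=3,\dots,r$, use (c) to choose a new player $y_j\in V_{\le j-2}$. Put it at the last position of $B_j$ that has the correct height. This position lies in the right half of $B_j$. We call $x,y_1,\dots,y_r$ the *opening players*.

*Claim 1. A level-$(K+2)$ block $Q$ whose first position is high and empty contains no opening player.*

Suppose that $Q$ contains $x$. If $t\ge K+2$, then $Q$ starts at the occupied position $q$. Otherwise it starts at $n-2^{K+2}$, which is low.

Suppose that $Q$ contains $y_j$ but not $x$, so that $Q\subseteq B_j$. If $Q=B_j$, then $j=H$ and $Q$ starts at a low position. Assume that $Q\ne B_j$. If $y_j$ has tier at least $K+2$, it occupies the first position of $Q$. Otherwise $Q$ is the last level-$(K+2)$ block of $B_j$, and it starts at height $K+2$. This proves the claim.

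**Step 2: Dividing the bracket.** Call the $m$ level-$K$ blocks *cells*. A block consisting of $2^j$ cells has *order* $j$. Apart from its last cell, it is the union of the blocks of orders $0,\dots,j-1$ opposite that cell, which we call its *children*. The largest child is its left half.

A block of level at least $K$ is *primary* if, for some $j$, it lies in $B_j$ and is opposite $y_j$. There are at most $r^2$ primary blocks, and they partition the cells that contain no opening player. We label blocks recursively:

- Every primary block is *managed*.
- If a managed block is not primary and has order in $\{1,\dots,L\}$, then its left half is *free*. Free blocks are not divided further.
- All other children of managed blocks are managed.

Each cell now either contains an opening player, or is the last cell of exactly one managed block, or lies in a free block. In the last case, we call the cell free.

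*Claim 2. There are $o(n/r^5)$ managed blocks, and every empty high position lies in a free cell.*

Let $f(j)$ be the number of managed blocks within a non-primary managed block of order $j$, counting the block itself. Then $f(0)=f(1)=1$, and $f(j)=f(j-1)+f(j-2)$ for $2\le j\le L$. Hence $f(j)\le(5/3)^j$ for $j\le L$.

The corresponding count for a primary block is $\tilde f(j)=1+\sum_{i<j}f(i)$. This is at most $3(5/3)^L$ for $j\le L+1$. For $j>L$ we have $f(j)=\tilde f(j)$, and so $\tilde f(j+1)=2\tilde f(j)$. Thus $\tilde f(j)\le3(5/3)^L(1+2^{j-L})$ for all $j$. Summing over the primary blocks gives at most $3(5/3)^L(r^2+2^{-L}m)=o(n/r^5)$.

By Claim 1, an empty high position lies in a primary block of order at least $2$. Its cell is the first cell of an order-$2$ block. So whenever the position lies in a managed block of order at least $2$, it avoids the last two cells and lies in a child of order at least $1$. When it lies in a non-primary managed block of order $1$, it is in the left half, which is free. Descending through children proves the claim.

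**Step 3: Giving each free cell a beatable winner.** For a set $S$, let $S'$ consist of its good members that are not opening players. By (P2) and (P3), every player other than $x$ has at most $2C$ neighbors in $S\setminus S'$. Together with (P1), this gives:

> **(†)** Every player other than $x$ has at least $\eta r$ in-neighbors in $F'$. If the player is good, it also has at least $\eta r$ in-neighbors and $\eta r$ out-neighbors in $S'$, for each reserved set $S$.

Put the remaining high players in the empty high positions, following the prescription if there is one. By Claim 2, they occupy distinct free cells.

Next, give each unplaced bad player and each member of each $D'_v$ an empty free cell of its own. Position each member of $D'_v$ so that its first-round opponent's position has height $v$, and call the latter position *final*. There is enough room for this. For each $v\le H$, at least $m/16$ cells contain a position of height $v$ and no high position. All but $o(n)$ of these cells are free, and we need at most $m/50+o(n)$ cells in total.

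The *quad* of a high or bad player placed in this step is the level-$2$ block containing it. If the player is bad, fill the other three positions of its quad from the sets $R'_{v,K+1}$. This uses $o(n)$ players.

There are at most $m/16+o(n)$ quads. By (†) and the reversed form of (P6)(i), we can match the good quad winners to distinct in-neighbors in $A'$, and the bad quad winners to distinct in-neighbors in $F'$. Place each matched in-neighbor in the sibling of the corresponding quad. That sibling is empty, lies in the same cell, and contains positions of heights $0$ and $1$. Finally, put an unused member of $A'$ in each free cell that is still empty.

Every free cell is now won by a beatable player. Hence so is every free block, whatever the outcomes between its cell winners are.

**Step 4: Winning the managed blocks.** If a managed block $B$ has a free left half, let $b(B)$ be the winner of that half. Working from the top down, we choose a player $u(B)$ for each managed block $B$ and place it in the last cell of $B$.

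The *parent* of $B$ is $y_j$ if $B$ is a primary block in $B_j$, and is $u(B^+)$ if $B$ is a child of the managed block $B^+$. We present each parent $w$ to Lemma 3.6, which Claim 2 permits. For each block $B$ with parent $w$, we require that:

1. $u(B)$ is a good, unplaced member of $N^*(w)\cap P$;
2. $u(B)$ is not far from $b(B^-)$, for any managed child $B^-$ of $B$ for which $b(B^-)$ is defined;
3. $u(B)$ beats $b(B)$, if $b(B)$ is defined.

Since $P\subseteq V_{\le K-1}$, the last cell of $B$ has a position of the correct height for $u(B)$.

Consider the out-neighbors of $w$ in $P$. Apart from those already chosen for other blocks with parent $w$, requirements 1 and 2 exclude at most $9+3C+CL$ of them:

- At most nine lie outside $N^*(w)$. These include any that were chosen for other parents.
- At most $C$ are bad, and at most $C$ are opening players.
- At most $C$ are members of $F'$ used in Step 3, since these are matched to distinct bad players within distance two of $w$.
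- At most $CL$ violate requirement 2, by (P4).

We first serve the at most $L$ blocks with parent $w$ for which $b(B)$ is defined. Such a block is not primary, so $w$ was itself chosen not to be far from $b(B)$. Hence at least $\eta r-O(L)>0$ choices remain. We then serve the other blocks, of which there are at most $r$. Since $w$ is good, at least $\varepsilon r/2-O(L)>0$ choices remain for each.

By induction on the order, $u(B)$ wins $B$. Therefore $y_j$ wins $B_j$ for each $j$, and $x$ wins the partial bracket.

**Step 5: Removing the byes.** At this point every cell is nonempty, and every unplaced player is good and low. Every player who receives a bye is good and different from $x$. Indeed, $x$ has an opponent in each round, and any other bad player lies in a full quad and is eliminated by the third round.

For $i=K-1,\dots,0$, and for each $v\le H$, consider the empty level-$i$ blocks whose first position has height $v$, excluding final positions. No level-$(i+1)$ block is empty at this time, so each of these blocks has a nonempty sibling. Let $U$ be the set of winners of these siblings. They all receive byes, so they are good and different from $x$.

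Let $Z$ be the set of unplaced members of $V_v$ outside $R_{v,0}\cup\dots\cup R_{v,i-1}\cup R_{v,K}$. The set $R'_{v,i}$ is still unused, so it is contained in $Z$. The number of unplaced members of $V_v$ equals the number of empty positions of height $v$, and $|D'_v|$ of those positions are final. Therefore
$$|Z|\ge|U|+|D'_v|-d/2\ge|U|+n/\sqrt r .$$
By (†) and (P6)(i), we can match $U$ to out-neighbors in $Z$. Put each matched player at the first position of the corresponding empty block. Each new player is good and loses in round $i+1$, so no previously nonempty block changes its winner.

Only the final positions now remain empty. For each $v\le H$, exactly $|D'_v|$ members of $V_v$ are unplaced, and they include $R'_{v,K}$. By (†) and (P6)(ii), there is a perfect matching from $D'_v$ to these players. Filling the final positions accordingly completes an aligned bracket won by $x$. ∎

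### 3.3 Proof of Theorem 3.1

We begin with two estimates for $\mu$. For every $s$,
$$\mu\le n\sum_{j\ge1}2^{-j}\Pr[X<j]=n\,\mathbb E[2^{-X}]=ne^{-np/2}.\tag{1}$$
In particular, $\mu\to0$ when $np\ge3r/2$. If $s\ge\sqrt n$ and $(1+\varepsilon)r\le np\le3r/2$, then
$$\mu\ge\frac n2\sum_{r/2\le i<r}2^{-i}\Pr[X=i]=\frac n2e^{-np/2}\Pr\Big[\frac r2\le\mathrm{Poisson}\Big(\frac{np}2\Big)<r\Big]=\Big(\frac12-o(1)\Big)ne^{-np/2}.\tag{2}$$

**Part 1.** We may assume that $\varepsilon\le1/100$. By (1), we may also decrease $p$ so that $np\le3r/2$. By Lemma 3.5 and Proposition 3.7, it is enough to show that with high probability every player satisfies (a)–(c).

Call $x$ *weak on* $S$ if it has fewer than $r^2$ expected wins against $S$. Let $N$ be the number of players who are weak on $V_0$ or on $V_1$. We first arrange that
$$N\le2s+3r^3\qquad\text{and}\qquad Ne^{-np/2}\to0.\tag{3}$$

- *Case I: $s\ge\sqrt n$.* By (2), $ne^{-np/2}\to0$. Increase $s$ to $n/2$. Then $\mu\to0$ still holds by (1), and (3) follows from $N\le n$.
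- *Case II: $s<\sqrt n$.* Before defining the tiers, renumber the unseeded players uniformly at random. By (F3), all but at most $s+2r^3+1$ players have at least $r^3$ expected wins against unseeded players. Each such player is weak on $V_0$ or $V_1$ with probability $e^{-\Omega(r^3)}$, because Chernoff bounds also hold for sampling without replacement [Hoeffding, 1963]. So with high probability $N\le s+2r^3+1$, and we fix such a numbering. Now (3) follows from $e^{-np/2}\le n^{-0.72}$.

Next, let $S$ be a union of tiers, and condition on the pairs containing $x$. If $x$ beats $k$ members of $S$, then $|Y_x\cap S|\ge\min\{k,2r\}$. By (∗) with $W=Y_x\cup\{x\}$, the count $g_x(S)$ stochastically dominates $\mathrm{Bin}(\min\{k,2r\},1-\rho)$. Moreover, $\Pr[\mathrm{Bin}(2r,1-\rho)<r]\le4^r\rho^r\le n^{-3}$. Averaging over $k$, we obtain for all $j\le r$ that
$$\Pr[g_x(S)<j]\le\Pr[\xi<j]+n^{-3},\tag{4}$$
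where $\xi$ is a sum of independent indicators with means $(1-\rho)p_{xy}$ for $y\in S\setminus\{x\}$.

If $x$ is not weak on $S$, the right side of (4) is at most $2n^{-3}$. These cases contribute $o(1)$ to a union bound over all players and conditions. It remains to treat, for each condition, the players who are weak on its set $S$. Each such set contains $V_0$ or $V_1$, so there are at most $N$ of these players.

*Condition (a).* Here $|S|=n/2$ and $x\notin S$. Thus $\Pr[\xi=0]\le(1+o(1))e^{-np/2}$, and the total contribution is $o(1)$ by (3).

*Condition (b), and condition (c) for $j\le\sqrt r$.* Here $|S|\ge5n/8$. By (F1) with $\theta=1/100$, we have $\Pr[\xi<\sqrt r\,]\le e^{-0.6np}$. The total contribution is again $o(1)$ by (3).

*Condition (c) for $j>\sqrt r$.* Here $S=V_{\le j-2}$ misses only $2^{r-j+1}=o(n/r)$ players. By (F2), $\Pr[\xi<j]\le(1+o(1))\Pr[X<j]$. By (F3), at most $2r^2+1$ members of $S$ are weak on $S$. Combining this with (3), at most $2\min\{s,2^{r-j}\}+3r^3$ players in total are weak on $S$. The contribution is therefore
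$$O\Big(\sum_{j=1}^r\min\{s,2^{r-j}\}\Pr[X<j]\Big)+O\big(r^4\Pr[X<r]\big)+o(1).$$
The second term is $n^{-\Omega(1)}$ because $np\ge(1+\varepsilon)r$. In the first sum, the terms with $j\ge r-\log s$ add up to $\mu$. The other terms add up to at most $\mu/\varepsilon$, since $\Pr[X<j-1]\le\Pr[X<j]/(1+\varepsilon)$ for $j\le r$. As $\mu\to0$, this proves Part 1.

**Part 2.** By (1), the claim is trivial when $np>3r/2$, so assume otherwise. For a seed $i$, let $k=\lceil\log i\rceil$. Let $E_i$ be the event that $i$ beats fewer than $r-k$ of the players $2^k+1,\dots,n$. If $E_i$ occurs, then $i$ cannot survive the first $r-k$ rounds of any valid bracket.

The events $E_i$ involve disjoint sets of pairs, so they are independent. By (F2),
$$\Pr[E_i]\ge\Pr[\mathrm{Bin}(n,p)<r-k]=(1-o(1))\Pr[X<r-k].$$
Each $k\le\log s$ arises from at least $2^{k-1}$ seeds. Hence $\sum_i\Pr[E_i]\ge\mu/3$, and the probability that no $E_i$ occurs is at most $e^{-\mu/3}$. ∎

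### 3.4 Proofs of the Corollaries

*Proof of Corollary 3.2.* Note that $2\ln n\approx1.386r$. If $np-2\ln n\to\infty$, then $\mu\to0$ by (1), and Part 1 applies. Otherwise, $np\le2\ln n+\tau$ along a subsequence, for some constant $\tau$. Along this subsequence, apply Part 2 with the larger parameter $(2\ln n+\tau)/n$. For this parameter, (2) bounds $\mu$ away from zero. ∎

*Proof of Corollary 3.3.* For $t\in[0,1]$ and $\gamma\ge1/\ln2$, put $a=(1-t)/\ln2$ and
$$\phi_\gamma(t)=t-\gamma+a-a\ln(a/\gamma),$$
with $0\ln0=0$. For $\gamma>1/\ln2$, Stirling's formula shows that the $k$th term of $\mu$ is $n^{\phi_\gamma(k/r)+o(1)}$, uniformly in $k$. Hence $\mu=n^{\Phi(\gamma)+o(1)}$, where $\Phi(\gamma)=\max_{0\le t\le\beta}\phi_\gamma(t)$. The function $\Phi$ is continuous and strictly decreasing.

Let $\beta_0=1-\ln2$. We have $\phi'_\gamma(t)=\log(2a/\gamma)$. So for $\gamma\le2$, the function $\phi_\gamma$ increases on $[0,\beta_0]$, and $\phi_2$ attains its maximum at $\beta_0$. Also $\phi_{1/\ln2}(0)=\phi_2(\beta_0)=0$. It follows that $\gamma(\beta)$ is well defined and is the zero of $\Phi$.

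Theorem 3.1 now gives both claims for $\gamma>1/\ln2$. If $\beta>0$, then $\gamma(\beta)>1/\ln2$, and the negative claim passes to all smaller $\gamma$. If $\beta=0$ and $\gamma<1/\ln2$, let one player win each of its matches with probability $p$. With high probability, this player beats fewer than $r$ others. ∎

*Proof of Corollary 3.4.* In this model no seed is weak on $V_0$, and at most $2r^2+1$ unseeded players are. By the estimates in Part 1, each of the latter violates (b) or (c) with probability $n^{-\Omega(1)}$. So with high probability, all players satisfy (b) and (c), and all seeds satisfy (a).

An unseeded player beats no seed with probability $(1-p)^{n/2}=(1+o(1))e^{-\tau/2}/n$. In that event it violates (a) and loses in the first round of every valid bracket. By (4), its total probability of violating (a) is larger by only $o(1/n)$. Up to an event of probability $o(1)$, all players are therefore knockout winners exactly when every unseeded player beats a seed. These $n/2$ events are independent, which gives the stated limit. ∎

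## 4 Prescribed Seed Positions

In this section, we let $s=n/2$ and give the organizer less control. A placement of some of the seeds is *valid* if it extends to a valid bracket. We first show that a constant fraction of the seeds may be placed by an adversary who knows both $T$ and the desired winner.

**Theorem 4.1.** *Let $s=n/2$ and $p\ge4\ln n/n$. With high probability, for every player $x$, every valid placement of the top $n/2^{15}$ seeds extends to a valid bracket won by $x$.*

*Proof.* We may assume that $np=4\ln n\le3r$. Take $\varepsilon=1/100$. Then $H=14$, and the high players are exactly the top $n/2^{15}$ seeds. Swapping the halves of a block changes neither the matches nor validity. By making such swaps so that the best placed seed of each block is in its left half, we may assume that the given placement is aligned.

By Lemma 3.5 and Proposition 3.7, it remains to check (a)–(c) with only low players counted. These conditions do not depend on the placement. We use (4) and (F1).

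For (a), (b), and (c) with $j\le\sqrt r$, the relevant set has at least $0.49n$ members. Taking $\theta=1/100$ bounds each failure probability by $n^{-1.9}$. For (c) with $j>\sqrt r$, the relevant set is $V_{\le H}$, and $\mathbb E\xi\ge3.99\ln n$. Taking $\theta=1/e$ gives
$$\Pr[\xi<r]\le e^rn^{-3.99(1-1/e)}\le n^{-1.07}.$$
A union bound over all players and conditions completes the proof. ∎

When all seeds have prescribed positions, the order of the threshold changes. For the upper bound, we use the following result of Manurangsi and Suksompong [2022, Proposition 4.2]. Consider a bipartite graph with $k$ vertices on each side, whose edges appear independently with probability $1-\delta$. If $\delta^{k/8}\le1/k$, then it has a perfect matching with probability at least $1-\delta^{k/4}$. By monotonicity, the same holds for larger edge probabilities.

**Theorem 4.2.** *Let $s=n/2$, and fix a valid placement of all seeds before $T$ is drawn.*

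1. *If $p\ge8\sqrt{\ln n/n}$, then with high probability every player wins under some extension of this placement.*
2. *If $p\le\gamma\sqrt{\ln n/n}$ for a constant $0<\gamma<\sqrt2$, then for some choice of the $p_{ij}$, with high probability some player wins under no extension.*

*Proof.* For the first statement, fix a player $x$. We show that the construction below fails with probability $o(1/n)$. Partition the unseeded players into sets $U_1,U_2,U_3$ of sizes $n/4,n/8,n/8$. If $x$ is unseeded, we take $x\in U_1$ and pair it with a seed whom it beats. Such a seed exists with probability at least $1-e^{-np/2}$.

Call the $n/2$ first-round matches *slots*. For every later match, decide which side is to win, in such a way that the slot of $x$ wins overall. This defines a tree on the slots, in which the winner of a slot is to be eliminated by the winner of its parent. Each non-root slot needs an unseeded player who beats the slot's seed and loses to the winner of its parent. Call a slot *inner* if its winner is to survive the third round. The $n/8$ inner slots form a subtree containing the root.

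We fill the inner slots from $U_1$, starting at the root. To process a slot with winner $w$, reveal the outcomes between $w$ and the unused members of $U_1$. There are at least $n/8$ such members, and none of these outcomes has been revealed before. With probability $1-e^{-\Omega(np)}$, player $w$ beats at least $np/16+r$ of them. If $w=x$ is a seed, use one as its first-round opponent. For each inner child in turn, choose an unused one who beats that child's seed. This fails with probability at most $(1-p)^{np/16}\le n^{-4}$ per child.

The remaining slots form three groups of size $n/8$:

- the third-round children of inner slots, which we fill from $U_2$;
- the second-round children of inner slots, which we fill from $U_3$;
- the children of the first group, which we fill with the $n/8$ unused members of $U_1$.

Within a group, the slots have distinct parents and distinct seeds, and the relevant outcomes are still unrevealed. Each player thus fits each slot independently with probability at least $p^2$. Apply the matching result with $k=n/8$ and $\delta=1-p^2$, for which $\delta^{k/8}\le1/n$. Each group can be filled with probability at least $1-n^{-2}$, as required.

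For the second statement, we may take $p=\gamma\sqrt{\ln n/n}$. In each level-$2$ block, call the two seeds $x$ and $z$. Let $x$ lose to $z$ and to each unseeded player with probability $1-p$, and let $z$ beat each unseeded player with probability $1-p$. With probability
$$(1-p)(1-p^2)^{n/2}=n^{-\gamma^2/2+o(1)},$$
seed $z$ beats $x$ and no unseeded player both beats $z$ and loses to $x$. In that case $x$ cannot survive the second round. These events are independent across the $n/4$ blocks, and $\gamma^2/2<1$. Hence at least one of them occurs with high probability. ∎

## 5 Conclusion and Future Work

We have determined the leading constant of the threshold for fixing a random knockout tournament with any number of seeds. With at least $\sqrt n$ seeds, we have located the threshold for $np$ up to an additive constant. Ordinary seeding raises the threshold by a factor of at most $2\ln2$ asymptotically, whereas prescribing the positions of all $n/2$ seeds changes its order of magnitude.

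Several questions remain. Our algorithm uses the probabilities $p_{ij}$, and it would be useful to reach the same threshold with an efficient algorithm that sees only $T$. We also do not know the optimal constant in Theorem 4.2. Finally, one could ask for the largest fraction of seeds whose positions can be prescribed while the threshold remains $O(\log n/n)$.

## References

- N. Alon and M. Capalbo. Finding disjoint paths in expanders deterministically and online. In *FOCS*, 2007.
- H. Aziz, S. Gaspers, S. Mackenzie, N. Mattei, P. Stursberg, and T. Walsh. Fixing balanced knockout and double elimination tournaments. *Artificial Intelligence*, 262, 2018.
- A. Girão and E. Hurley. Embedding induced trees in sparse expanding graphs. arXiv:2406.04260, 2024.
- W. Hoeffding. Probability inequalities for sums of bounded random variables. *Journal of the American Statistical Association*, 58, 1963.
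- M. P. Kim, W. Suksompong, and V. Vassilevska Williams. Who can win a single-elimination tournament? *SIAM Journal on Discrete Mathematics*, 31, 2017.
- M. Krivelevich. Embedding spanning trees in random graphs. *SIAM Journal on Discrete Mathematics*, 24, 2010.
- P. Manurangsi and W. Suksompong. Generalized kings and single-elimination winners in random tournaments. In *IJCAI*, 2021. arXiv:2105.00193.
- P. Manurangsi and W. Suksompong. Fixing knockout tournaments with seeds. In *IJCAI*, pages 412–418, 2022. arXiv:2204.11171.
- V. Vassilevska Williams. Fixing a tournament. In *AAAI*, 2010.
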